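# Computing the multivariate log-concave maximum likelihood estimator in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-concave maximum likelihood estimator needs no tuning and is nearly minimax optimal, but the known guarantees for computing it in more than one dimension involve high powers of the sample size $n$. We prove that in every fixed dimension $d$, and for every data set, a log-concave density with average log-likelihood within $\epsilon$ of the maximum can be found in time $O\{(n+\epsilon^{-(d+1)/2})^{1+\alpha}\}$, for any $\alpha>0$. The optimization error can therefore be brought below the minimax risk in almost linear time. The algorithm reduces both the data and the integral in the objective to about $\epsilon^{-d/2}$ terms. It then runs about $\epsilon^{-1/2}$ iterations of a first-order method in which every term has its own smoothing parameter, and carries out each iteration in time almost linear in the number of terms.

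## 1 Introduction

Shape constraints allow a density to be estimated without choosing a parametric model or a bandwidth. For multivariate data, log-concavity is the most thoroughly studied such constraint. When $d\ge2$, the log-concave maximum likelihood estimator (MLE) has worst-case squared Hellinger risk $n^{-2/(d+1)}$, up to a logarithmic factor, and no estimator has a better exponent (Kim and Samworth, 2016; Kur et al., 2019). The main obstacle to its use is the cost of computing it.

Cule et al. (2010) expressed the MLE through a non-smooth convex program in $n$ variables, and solved it by triangulating the data at every iteration. Axelrod et al. (2019) gave the first polynomial time algorithm. Up to logarithms it takes $n^4\epsilon^{-2}$ stochastic subgradient steps, each of which samples from a log-concave density. Koenker and Mizera (2010) used a finite difference approximation. Rathke and Schnörr (2019) used a non-convex formulation that is fast in practice but has no global guarantee. Chen, Mazumder and Samworth (2021) combined smoothing with increasingly fine integration grids, and obtained an error of order $1/T$, up to logarithms, after $T$ iterations. The constant in their bound grows like a power of $n$, and each iteration solves many linear or quadratic programs in $n$ variables. Nearly linear running times are known for other univariate estimators (Acharya et al., 2017; see also Compton and Li, 2026).

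Chen et al. (2021) argue that an algorithm has done its job once its optimization error is small relative to the statistical error. We determine the cost of reaching that point, up to an arbitrarily small power of $n$.

Let $x_1,\ldots,x_n\in\mathbb R^d$ have a $d$-dimensional convex hull. Write $\ell(p):=n^{-1}\sum_i\log p(x_i)$, and let $\hat p_n$ maximize $\ell$ over upper semi-continuous log-concave densities. Our main result, Theorem 1, gives a randomized algorithm whose output $\tilde p_n$ is log-concave and satisfies
$$
\mathbb E\{\ell(\hat p_n)-\ell(\tilde p_n)\}\le\epsilon
\quad\text{after}\quad
O\bigl\{(n+\epsilon^{-(d+1)/2})^{1+\alpha}\bigr\}\text{ operations.}
$$
No assumption is made on how the data were generated. At the statistical accuracy $\epsilon=n^{-2/(d+1)}$, the running time is $O(n^{1+\alpha})$.

Section 2 gives bounds on near-optimal solutions. Section 3 describes the algorithm, and Section 4 bounds its error and running time. All proofs are in Appendix A.

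**Notation.** We count real arithmetic operations, including $\exp$, $\log$, integer part and random choices, at unit cost. Fix a large even integer $k$. Positive constants $c,C$ depend only on $d$ and $k$, and may change between occurrences. We may assume that $\epsilon\le n^{-2/(d+1)}$ and that $\epsilon$ is below a small constant, since this does not alter the claimed running time. For a large constant $C_0$, put
$$
r:=4\lceil\epsilon^{-1/(k-1)}\rceil,\qquad
\delta:=r^{-k},\qquad
\theta:=\delta^{1/2},\qquad
L:=C_0\log(1/\epsilon),\qquad
\lambda:=1/L .
$$
Thus $c\epsilon/r\le\delta\le\epsilon/r$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $A\le L^CB$. The exponent in $r^{O(1)}$ depends only on $d$, and not on $k$. A quantity is *negligible* if it is $O(\epsilon^{10})$.

For an affine function $a$, let $|a|:=1+|a(0)|+\|\nabla a\|$. Given a convex function, $a_x$ denotes a measurable choice of tangent affine function at $x$. For a parallelepiped $E$, $tE$ is its dilation by $t$ about its center.

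## 2 Structure of the optimization problem

For a finite measure $Q$ and a convex, coercive $\varphi:\mathbb R^d\to\mathbb R$, let
$$
F_Q(\varphi):=\int\varphi\,dQ+\int e^{-\varphi},\qquad
F_Q^*:=\inf_\varphi F_Q(\varphi),\qquad
\mathrm{gap}_Q(\varphi):=F_Q(\varphi)-F_Q^* .
$$
Let $P$ be the empirical distribution. Approximating $-\log\hat p_n$ from below by Lipschitz convex functions shows that $F_P^*=1-\ell(\hat p_n)$. Since $\log t\le t-1$, the density $p_\varphi\propto e^{-\varphi}$ satisfies
$$
\ell(\hat p_n)-\ell(p_\varphi)\le\mathrm{gap}_P(\varphi). \tag{1}
$$
Evaluating $F_Q$ at $(\varphi+\psi)/2$ gives
$$
\int(e^{-\varphi/2}-e^{-\psi/2})^2\le\mathrm{gap}_Q(\varphi)+\mathrm{gap}_Q(\psi). \tag{2}
$$

Call $Q$ *standardized* if its mass lies in $[1/2,2]$, $\int x\,dQ=0$, and $c\le\int|v^\top x|\,dQ\le C$ for all unit vectors $v$. The problem is affine equivariant, so we may standardize $P$. To do so, center and whiten the data, and then round the unit ball of the norm $v\mapsto\int|v^\top x|\,dP$ by the ellipsoid method (Grötschel et al., 1988, Chapter 4). After whitening, this norm is within a factor $n^{1/2}$ of the Euclidean norm, so the cost is $\tilde O(n)$.

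**Proposition 1.** *If $Q$ is standardized, then $|F_Q^*|\le C$. If also $\mathrm{gap}_Q(\varphi)\le C_1$, then $\varphi(x)\ge c\|x\|-C$ for all $x$, and $\varphi\le C$ on $[-c,c]^d$, with constants depending also on $C_1$.*

Related bounds for the exact minimizer appear in Dümbgen et al. (2011) and Barber and Samworth (2021).

Take $C_1\ge1$ large enough to cover $\varphi(x)=\|x\|_\infty$. From now on we multiply Lebesgue measure by a large constant $e^{C_*}$. This amounts to adding $C_*$ to every $\varphi$, and changes no gap. Every function with gap at most $C_1$ is then at least $d+2$, and is *regular*, meaning that
$$
\varphi(x)\ge1+c\|x\|\ \text{ for all }x,\qquad \varphi\le C\ \text{ on }[-c,c]^d .
$$

**Proposition 2.** *Let $\varphi$ be regular.*

*(a) We have $\int|a_x|e^{-\varphi(x)/2}\,dx\le C$, and $\int_{\{\varphi>L\}}e^{-\varphi/2}$ is negligible.*

*(b) Let $\mathcal A$ be a family of affine minorants of $\varphi$ that contains a tangent at every point. For $0<s\le c$, the function*
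$$
\varphi^{[s]}:=\sup_{a\in\mathcal A}\frac{a}{1+s|a|}
$$
*is $s^{-1}$-Lipschitz, is at most $\varphi$, and satisfies $\int e^{-\varphi^{[s]}}\le\int e^{-\varphi}+Cs$.*

## 3 Computing the log-concave MLE

### 3.1 Discretizing the data and the integral

We need a partition on which an *unknown* convex function is nearly affine. For a parallelepiped $E$, let $J(\varphi,E)$ be the average of $\varphi$ over the vertices of $E$, minus its value at the center. Let $\Delta(x,E):=\max_E(\varphi-a_x)$.

**Proposition 3.** *Let $E_0=[-c,c]^d$. Let $\mu$ be a measure of mass at most $C$, supported in $\kappa E_0$ with $\kappa\lesssim1$, and put $\mathcal H:=\mathrm{conv}(E_0\cup\mathrm{supp}\,\mu)$. A randomized procedure produces $\tilde O(\delta^{-d/2})$ disjoint sets $S_j$, covering all but negligible $\mu$-mass, and parallelepipeds $E_j\subseteq\mathcal H$ with $(1-\delta)S_j\subseteq\frac12E_j$. For every $\varphi$ that is finite and convex near $\mathcal H$,*
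$$
\mathbb E\sum_j\mu(S_j)J(\varphi,E_j)\lesssim\delta\int\Delta(x,E_0)\,d\mu(x).
$$

*(a) If $\mu$ consists of at most $n$ atoms, each of mass at least $1/n$, then all atoms are covered, and the cost is $(n+\delta^{-d/2})r^{O(1)}$.*

*(b) If $\mu$ has a positive density on a cube, then each $S_j$ is a union of $r^{O(1)}$ simplices. The cost is $\delta^{-d/2}r^{O(1)}$, together with $k$ batches of that many constant-factor estimates of the mass of a simplex.*

Moving each observation to the vertices of its parallelepiped, in suitable projective coordinates, compresses the data.

**Proposition 4.** *In $(n+\delta^{-d/2})r^{O(1)}$ operations one can construct a random standardized measure $Q$, with $m\lesssim\delta^{-d/2}$ atoms $\xi_i$ and weights $w_i\ge c/\{n(1+\|\xi_i\|)\}$, such that*

*(a) $\mathbb EF_Q^*\le F_P^*+\epsilon$;*

*(b) $F_P(\varphi^{[C\delta]})\le F_Q(\varphi)+\epsilon$ for every regular $\varphi$.*

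### 3.2 Fast exponential sums

The discretized problem has a constraint for every pair of an atom and an integration cell. The next result lets us sum over these pairs without listing them.

**Proposition 5.** *Let $1\le W\lesssim1$ and $N,H\le\epsilon^{-C}$. Suppose that $N$ vectors $Z_i,Z'_j\in\mathbb R^{d+2}$ satisfy $-W\le Z_i^\top Z'_j\le H$ for all $i,j$. Then the matrix $(e^{-Z_i^\top Z_j'})$ can be applied to a vector with entries in $[-1,1]$, with entrywise error at most $e^{-W}$, in $(N+H^{d/2})r^{O(1)}$ operations.*

### 3.3 A first-order method with local smoothing

Let $\mathcal D:=\{a:\|\nabla a\|\le1/\epsilon,\ |a(0)|\le L^2/\epsilon\}$. A *state* consists of a maximum $\varphi^0$ of $\tilde O(\delta^{-d/2})$ members of $\mathcal D$, numbers $\phi_i\ge\varphi^0(\xi_i)$, and a number $U$ with
$$
\sum_iw_i\phi_i+\int e^{-\varphi^0}\le U\le F_Q^*+C_1 .
$$
Given a state, put
$$
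q:=e^{-(1-\lambda)\varphi^0},\qquad \omega_i:=w_i\phi_i,\qquad a[i]:=a(\xi_i)/\phi_i .
$$
Since $\varphi^0$ is regular, $\omega_i\ge c/n$, $\sum_i\omega_i\le C$ and $|a[i]|\le C|a|$. Let $\Omega$ be a centered cube of side $O(L)$ containing $\{\varphi^0\le L\}$.

Take disjoint cells $B_1,\ldots,B_{m'}\subseteq\Omega$, where $m'\lesssim\delta^{-d/2}$ and each cell is a union of $r^{O(1)}$ simplices. Take numbers $v_j$ with $\int_{B_j}q\le v_j\le C\int_{B_j}q$, and let $I_j(a):=\int_{B_j}e^{-a}$. The discretized problem is
$$
\text{minimize }\sum_i\omega_iy_i+\sum_jI_j(a_j)
\quad\text{subject to}\quad
a_j\in\mathcal D,\quad a_j[i]\le y_i,\quad 1-\lambda\le y_i . \tag{3}
$$

We measure how far an affine function rises above the current state by
$$
\varrho(a):=\inf\Bigl\{\rho\ge\theta|a|:\ \sum_ie^{L(a[i]-1)/\rho}\le e^L\Bigr\}.
$$
This function is convex, because perspectives of convex functions are convex. Since $m\le e^{L/2}$,
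$$
a[i]\le1+\varrho(a),\qquad
\theta|a|\le\varrho(a)\le\theta|a|+2\max_i(a[i]-1)_+ . \tag{4}
$$

Algorithm 1 maintains running sums $A_j$ of affine functions, numbers $Y_i$, and smoothing parameters $R_i$ and $\rho_j$. An extra index $j=0$ handles the last constraint in (3): $A_0$ is a number, $A_0[i]:=A_0$, and $\rho_0:=\theta$. With $\eta:=e^{-L/2}$ and $\Lambda:=2L^2$, define
$$
\tau_{ij}:=\max(R_i,\rho_j),\qquad
\pi_{ij}:=\eta\exp\Bigl(\frac{A_j[i]-Y_i}{\tau_{ij}}\Bigr),\qquad
\Phi:=\sum_i\omega_iY_i+\sum_{i,j}\tau_{ij}(\pi_{ij}-\eta).
$$

**Algorithm 1** (First-order method with local smoothing).

Set $A_j=0$, $Y_i=0$, $z_i=1$ and $R_i=\rho_j=\theta$. Repeat the following $1/\theta$ times.

1. Add $z_i$ to each $Y_i$, and add $1-\lambda$ to $A_0$.
2. For each $j\ge1$, find $\rho\ge\rho_j$ and $b_j\in\mathcal D$ with the following two properties, where $\nu_j:=\Lambda v_j\log(\rho/\rho_j)$:
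   - $b_j$ minimizes $I_j(b)+\Phi+\nu_j\varrho(b)$ over $\mathcal D$, when $\Phi$ is evaluated with $(A_j+b,\rho)$ in place of $(A_j,\rho_j)$;
   - $\varrho(b_j)\le\rho$, with equality if $\rho>\rho_j$.

   Replace $(A_j,\rho_j)$ by $(A_j+b_j,\rho)$.
3. Put $h_i:=1-\omega_i^{-1}\sum_j\pi_{ij}$. Replace each $Y_i$ by the minimizer of $\Phi$ over $[Y_i-R_i,\infty)$.
4. Replace $z_i$ by the projection of $z_i-R_ih_i/\Lambda$ onto $[0,L^4]$. If now $|z_i-1|>R_i$, double $R_i$.

Return $\bar a_j:=\theta A_j$, $y_i:=\theta(Y_i+LR_i)$ and $s_j:=2L\theta\rho_j$.

The pair in Step 2 exists by an intermediate value argument. Indeed, the set of minimizers is convex and depends upper semi-continuously on $\rho$, and $\varrho$ is bounded on $\mathcal D$.

The full method restarts Algorithm 1 with fresh cells. Let $\tilde\varphi:=L^{-1}\log\sum_ae^{La}$, where the sum is over the affine pieces of $\varphi^0$. Then $0\le\tilde\varphi-\varphi^0\le1$.

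**Algorithm 2** (Computation of the log-concave MLE).

Standardize $P$ and construct $Q$ by Proposition 4. Start from $\varphi^0(x)=C_*+\|x\|_\infty$, $\phi_i=\varphi^0(\xi_i)$ and $U=F_Q(\varphi^0)$. Repeat the following $\lceil L^2\rceil$ times.

1. Apply Proposition 3 to the image of $q\mathbf 1_\Omega\,dx$ under $x\mapsto x/(1-\delta)$. Put $B_j:=(1-\delta)S_j$ and compute the $v_j$.
2. Discard the cells with $J(\tilde\varphi,E_j)>2$. Let $v_0$ be the sum of their $v_j$.
3. Run Algorithm 1 on the remaining cells, and put
$$
\varphi':=\max\Bigl\{(1-\lambda)\varphi^0,\ \max_j\frac{\bar a_j}{1+s_j}\Bigr\},\qquad \phi_i':=y_i\phi_i,
$$
$$
U':=\sum_i\omega_iy_i+\sum_{j\ge1}\{I_j(\bar a_j)+Ls_jv_j\}+v_0+\epsilon^3 .
$$
4. If $U'<U$, replace the state by $(\varphi',\phi',U')$.

Return $(\varphi^0)^{[C\delta]}$, formed from the affine pieces of $\varphi^0$.

### 3.4 Related literature

Smoothing the log-concave likelihood problem, and using strong convexity to control the log-density, come from Chen et al. (2021), who build on Nesterov (2005). Algorithm 1 cancels the error of a mirror step against the gain of a descent step, as in the linear coupling of Allen-Zhu and Orecchia (2017). For related transport problems, Sherman (2017) and Jambulapati et al. (2019) obtain $1/T$ rates governed by an $\ell_\infty$ radius. A good solution to our problem is only known to be close to the optimum on average. We therefore need a weighted $\ell_1$ radius, and this is the purpose of the local smoothing parameters.

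Hierarchies of Macbeath regions were used by Arya et al. (2017) to approximate convex bodies, and they underlie Propositions 3 and 5. Polynomial approximation of exponential kernels on blocks is the idea behind the fast Gauss transform (Greengard and Strain, 1991). Gupta et al. (2025) and Huang and Chen (2026) treat sums like those in Proposition 5, discarding insignificant pairs and aggregating the rest. Their algorithms allow very large $H$, but their bounds are superlinear in $N$ in general dimension.

## 4 Theoretical analysis of the optimization error and running time

We first bound the error of Algorithm 1 in terms of a weighted $\ell_1$ distance from the current state.

**Proposition 6.** *Algorithm 1 can be implemented in $\delta^{-(d+1)/2}r^{O(1)}$ operations. Its output satisfies $\bar a_j\in\mathcal D$, $y_i\ge1-\lambda$ and $\bar a_j[i]\le(1+s_j)y_i$. For every $(y^\dagger,a^\dagger)$ that is feasible in (3) and has $y_i^\dagger\le L^4$,*
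$$
\begin{aligned}
\sum_i\omega_iy_i+\sum_j\{I_j(\bar a_j)+Ls_jv_j\}
&\le\sum_i\omega_iy_i^\dagger+\sum_jI_j(a_j^\dagger)\\
&\quad+\tilde O(\theta)\Bigl\{\theta+\sum_i\omega_i|y_i^\dagger-1|+\sum_jv_j\varrho(a_j^\dagger)\Bigr\}.
\end{aligned}
$$

Next, a state with gap $g$ has a better competitor within distance about $g^{1/2}$. This is why about $\epsilon^{-1/2}$ iterations suffice.

**Proposition 7.** *Given a state, let $g:=U-F_Q^*+C_2\epsilon$ for a large constant $C_2$. There is a regular convex function $\psi$, with $(1-\lambda)\varphi^0\le\psi\le L^4\varphi^0$, that has the following properties. Let $a_x$ be its tangents, and put*
$$
\beta(x):=\Bigl(\sup_z\frac{a_x(z)}{\varphi^0(z)}-1\Bigr)_+,\qquad
y_i^\dagger:=\max\Bigl\{\frac{\psi(\xi_i)}{\phi_i},\,1-\lambda\Bigr\}.
$$
*Then*

*(a) $\sum_i\omega_iy_i^\dagger+\int e^{-\psi}\le U-\lambda(U-F_Q^*)+\lambda g/4$;*

*(b) $\int_{2\Omega}|a_x|q(x)\,dx\lesssim g/\epsilon$;*

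*(c) $\int\beta q\lesssim g^{1/2}$;*

*(d) $\sum_i\omega_i|y_i^\dagger-1|\lesssim g^{1/2}$.*

Write $d_{\mathrm H}^2(p,p'):=\int(\sqrt p-\sqrt{p'})^2$.

**Theorem 1.** *Fix $d\ge1$ and $\alpha>0$. Let $x_1,\ldots,x_n\in\mathbb R^d$ be any points with a $d$-dimensional convex hull, let $\epsilon\in(0,1)$, and put $N:=n+\epsilon^{-(d+1)/2}$. With suitable parameters, Algorithm 2 uses $O(N^{1+\alpha})$ operations and returns a maximum $\varphi$ of $O(N^{d/(d+1)+\alpha})$ affine functions. The density $\tilde p_n\propto e^{-\varphi}$ satisfies*
$$
\mathbb E\,d_{\mathrm H}^2(\tilde p_n,\hat p_n)\le\mathbb E\{\ell(\hat p_n)-\ell(\tilde p_n)\}\le\epsilon ,
$$
*where the expectation is over the random choices of the algorithm. The algorithm also gives $\int e^{-\varphi}$ with expected error at most $\epsilon$.*

The likelihood gap is non-negative, so Markov's inequality turns this into a high-probability statement. Taking $\epsilon$ slightly below $n^{-2/(d+1)}$ gives the following.

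**Corollary 1.** *For every $d$ and $\alpha>0$ there is an $\alpha'>0$ such that $O(n^{1+\alpha})$ operations suffice to achieve*
$$
\mathbb E\,d_{\mathrm H}^2(\tilde p_n,\hat p_n)\le\mathbb E\{\ell(\hat p_n)-\ell(\tilde p_n)\}\le n^{-2/(d+1)-\alpha'}
$$
*for every data set as in Theorem 1.*

This error is of smaller order than the minimax risk. Since it holds for every data set, Hellinger risk bounds for $\hat p_n$ transfer to $\tilde p_n$ up to this error, whether or not the model is correctly specified.

**Remark.** The exponent in Corollary 1 is optimal up to $\alpha$. If an observation that an algorithm has not read is moved far away, the log-likelihood of its output falls at least linearly in the distance, while $\ell(\hat p_n)$ falls only logarithmically. We do not claim that the exponent $(d+1)/2$ is optimal for much smaller $\epsilon$. The constants grow rapidly with $d$ and $1/\alpha$, and the algorithm has not been implemented.

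## Appendix A Proofs

### A.1 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Rescaling $Q$ and shifting $\varphi$, we may take $Q$ to be a probability measure. Let $b:=\min\varphi$, $\psi:=\varphi-b$ and $S:=\int\psi\,dQ$. Consider the convex set
$$
Z:=\Bigl\{\int xf\,dQ:\ 0\le f\le2,\ \int f\,dQ=1\Bigr\}.
$$
Its support function at $v$ is $\min_t\int|v^\top x-t|\,dQ\ge\frac12\int|v^\top x|\,dQ$. Hence $Z$ contains a ball of radius $c$ about $0$. By Jensen's inequality, $\psi\le2S$ on $Z$.

Shrinking $Z$ by the factor $(1+2S)^{-1}$ towards a minimizer of $\psi$ gives a set on which $\psi\le1$. Therefore
$$
F_Q(\varphi)\ge b+S+ce^{-b}(1+2S)^{-d}.
$$
This gives $F_Q^*\ge-C$, and the function $\|x\|_\infty$ gives $F_Q^*\le C$.

If the gap is bounded, the same inequality bounds $S$ and $|b|$, and so $\int e^{-\psi}\le C$. On the convex hull of $Z$ and $x/\{1+\psi(x)\}$ we have $\psi\le2S+1$. This hull has volume at least $c\|x\|/\{1+\psi(x)\}$, so $\psi(x)\ge c\|x\|-1$. ∎

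**Proof of Proposition 2.** (a) By regularity, $|a_x|\le C\varphi(x)(1+\|\nabla\varphi(x)\|)$ almost everywhere. It therefore suffices to bound $\int\|\nabla e^{-\varphi/4}\|$. On each line parallel to an axis, $e^{-\varphi/4}$ is unimodal, so its total variation is twice its maximum. These maxima decay exponentially, which gives the bound. The tail bound follows from $e^{-\varphi/2}\le e^{-L/4}e^{-\varphi/4}$ on $\{\varphi>L\}$.

(b) The first two assertions are immediate. Every affine minorant is at most $C$ on $[-c,c]^d$, so $-a(0)\ge c|a|-C$. Let $0<\tau\le c/s$ and $t:=Cs\tau\le1/2$, and let $a\in\mathcal A$ be tangent at $x':=(1-t)x$. Then
$$
a(x)=\varphi(x')+\frac t{1-t}\{\varphi(x')-a(0)\}\ge\varphi(x')+t(c|a|-C).
$$
If $\varphi(x')\ge\tau+Ct$, this is at least $\tau(1+s|a|)$. Hence
$$
\{\varphi^{[s]}<\tau\}\subseteq(1-t)^{-1}\{\varphi<(1+Cs)\tau\}.
$$
In particular $\varphi^{[s]}>0$, and these sets lie in balls of radius $C\tau$. By convexity and $\varphi^{[s]}(0)\le C$, the latter also holds for $\tau>c/s$. Integrating the volumes against $e^{-\tau}d\tau$ proves the claim. ∎

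### A.2 A clustering lemma

For a convex body $K$ and $z\in K$, the Macbeath region at $z$ is $z+\mathcal M(z)$, where $\mathcal M(z):=(K-z)\cap(z-K)$. We have
$$
z'\in z+\sigma\mathcal M(z)\iff|f(z')-f(z)|\le\sigma f(z)\ \text{ for all affine } f\ge0\text{ on }K. \tag{5}
$$
To *cluster* a finite set, repeatedly pick a remaining point $z$ as a leader, and remove all remaining points in $z+\sigma\mathcal M(z)$. The following is a version of a known packing bound (Arya et al., 2017, Lemma 2.6).

**Lemma 1.** *Let $K\subseteq\mathbb R^{d+1}$ have diameter at most one, and let $\sigma\in(0,1/2]$ be a constant. Points at distance at least $t$ from the complement of $K$ form at most $Ct^{-d/2}$ clusters.*

**Proof.** By (5), the sets $z+(\sigma/3)\mathcal M(z)$ of the leaders are disjoint. Summing over dyadic distances, it suffices to count leaders whose distance from $\partial K$ is in $[t,2t]$.

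Let $\Psi$ be a self-concordant barrier for $K$ with parameter at most $C$ (Nesterov and Nemirovskii, 1994, Chapter 2). It has three properties that we use:

- the ellipsoid $\mathcal E_z:=\{v:v^\top\nabla^2\Psi(z)v\le1\}$ lies in $\mathcal M(z)$;
- the Hessian changes by a bounded factor on $z+\frac12\mathcal E_z$;
- $\|\nabla\Psi(z)\|\le C/\mathrm{dist}(z,\partial K)$.

The injective map $z\mapsto z+t\nabla\Psi(z)$ therefore sends the disjoint sets $z+(\sigma/3)\mathcal E_z$ into a ball of radius $C$. Let $\mu_1,\ldots,\mu_{d+1}$ be the eigenvalues of $\nabla^2\Psi(z)$. The largest is at least $(2t)^{-2}$. Each image thus has volume at least $c\prod_l(1+t\mu_l)\mu_l^{-1/2}\ge ct^{d/2}$. ∎

### A.3 Proofs of Propositions 3 and 4

If $a$ is an affine minorant of $\varphi$ and $x'\in\frac12E$, then
$$
J(\varphi,E)\le\max_E(\varphi-a)\le4(\varphi-a)(x')+2^{d+2}J(\varphi,E). \tag{6}
$$
The first inequality is clear. For the second, the tangent $f$ at the center of $E$ satisfies $0\le\varphi-f\le2^dJ(\varphi,E)$ on $E$. So the affine function $f-a$ is at least $-2^dJ(\varphi,E)$ on $E$. For each $z\in E$, write $x'=z/4+3z'/4$ with $z'\in E$, and evaluate $f-a$ at these points.

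**Proof of Proposition 3.** Put $x^{(l)}:=(1-r^{-l})x$, so that $x^{(l+1)}=(1-1/r)x+x^{(l)}/r$. We build a tree of depth $k$. A node at depth $l$ is a set $S$ together with a parallelepiped $E\subseteq\mathcal H$ such that
$$
x^{(l)}\in\tfrac12E\quad\text{and}\quad x\in\kappa_lE\qquad\text{for all }x\in S,
$$
where $1\le\kappa_l\lesssim1$. The root is $(\mathrm{supp}\,\mu,E_0)$. We describe how to split a node, in coordinates where $E=[-1,1]^d$.

*Step 1: pixels.* Divide $S$ into *pixels*, according to the point $p$ of the grid $r^{-2}\mathbb Z^d$ nearest to $x^{(l+1)}$. For $x$ in pixel $p$, the cube $D_p:=p+E/(4r)$ lies in $(1-1/r)x+E/r\subseteq\mathcal H$. By convexity,
$$
0\le\varphi-a_x\le\Delta(x,E)/r\quad\text{on }D_p. \tag{7}
$$
Discard pixels whose estimated mass is below a sufficiently high power of $\epsilon$. The total loss is negligible, and no atom of mass at least $1/n$ is lost. Sort the other pixels into $O(L)$ groups of comparable mass. We treat each group $\mathcal P$ separately.

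*Step 2: a game.* Let $\mathcal H'$ be the convex hull of $E$ and the $D_p$, $p\in\mathcal P$. An opponent chooses the values of a convex function $f$ at the grid points of $\mathcal H'$, affine functions $a_p\le f$, and numbers $G_p$, subject to
$$
f-a_p\le G_p\text{ on }E,\qquad
f-a_p\le G_p/r\text{ on }D_p,\qquad
\sum_pG_p\le1,\qquad a_{p_0}=0,
$$
for one fixed $p_0$. We extend $f$ to $\mathcal H'$ by its lower convex envelope. The vertices of $E$ and $D_p$ are grid points, so these choices form a polytope whose dimension, diameter and number of constraints are $r^{O(1)}$. We respond with a parallelepiped $E_p$ for each pixel, and pay $\sum_pJ(f,E_p)$.

*Step 3: a response that pays at most $12/r$.* Group the pixels by the least power of two $G$ with $G\ge\max(G_p,1/|\mathcal P|)$. There are $O(\log r)$ groups, and these values sum to at most $4$ over $\mathcal P$.

In one group, subtract one of its $a_p$ from all the functions. Then $f\ge0$, $f\le G$ on $E$, and $|a_p|\le G$ on $E$ for all $p$ in the group. Consequently $f(p)\le C\kappa_lG$, and $f\le f(p)+2G/r$ on $D_p$. Put
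$$
K:=\{(z,t):z\in\mathcal H',\ f(z)/G\le t\le C\kappa_l\},\qquad
Z_p:=\bigl(p,\ f(p)/G+3/r\bigr).
$$
Each $Z_p$ is at distance at least $1/(4r)$ from the complement of $K$. By Lemma 1, these points form $\tilde O(r^{d/2})$ clusters.

For a leader $Z_{p'}$, let $V\subseteq\mathbb R^d$ be the projection of $\mathcal M(Z_{p'})$. Then $V\supseteq E/(4r)$, and
$$
f(p'+v)+f(p'-v)\le2f(p')+6G/r\qquad(v\in V).
$$
By John's theorem and rounding, there is a centered parallelepiped $V'$ with grid vertices such that $V'\subseteq V\subseteq C_dV'$. It can be found by exhaustive search. Use $\sigma=1/(4C_d)$ in the clustering, and give every pixel of this cluster $E_p:=p'+V'$.

Then $J(f,E_p)\le3G/r$, so the payment is at most $12/r$. Also $p\in\frac14E_p$ and $V'\supseteq cE/r$. Hence $x^{(l+1)}\in\frac12E_p$ and $x\in C\kappa_lE_p$ for all $x$ in the pixel.

*Step 4: a random response.* For a fixed response, the payment is linear in the opponent's choice. Let the opponent run projected online gradient ascent against the responses of Step 3. After $r^{O(1)}$ rounds its average regret is at most $1/r$ (Zinkevich, 2003). A response drawn uniformly from these rounds therefore has expected payment at most $13/r$ against *every* point of the polytope. Draw one, and form the children by merging the pixels that share a parallelepiped.

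*Step 5: the error.* Given $\varphi$, choose in each pixel a point $x$ at which $\Delta(x,E)$ is at most its $\mu$-average over the pixel. Take $a_p=a_x$ and $G_p=\Delta(x,E)$. By (7), this is a legal choice after subtracting $a_{p_0}$ and rescaling. The masses in a group are comparable, so
$$
\mathbb E\sum_p\mu(p)J(\varphi,E_p)\le\frac Cr\int_S\Delta(x,E)\,d\mu .
$$
By (6) and (7), $\Delta(x,E_p)\le4\Delta(x,E)/r+2^{d+2}J(\varphi,E_p)$. Thus the expected integral of $\Delta$ is multiplied by at most $C/r$ at each level. The leaves satisfy the stated bound, because $J\le\Delta$.

Each node has $\tilde O(r^{d/2})$ children and costs $r^{O(1)}$, apart from assigning atoms or estimating masses. In case (b), each pixel is a union of cells in an arrangement of $r^{O(1)}$ hyperplanes, coming from at most $k$ grids. It can therefore be cut into $r^{O(1)}$ simplices. ∎

**Proof of Proposition 4.** Divide the observations into $2d$ groups according to the position and sign of their largest coordinate. We describe the group with $x^1=\|x\|_\infty$; integrals below are summed over the groups.

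Let $\mu$ put mass $(1+x^1)/n$ at $z:=x/(1+x^1)\in[-1,1]^d$. Conversely, mass $u$ at $z$ corresponds to mass $u(1-z^1)$ at $z/(1-z^1)$. Under this correspondence, integrals of $\varphi$ equal integrals of
$$
\check\varphi(z):=(1-z^1)\,\varphi\bigl(z/(1-z^1)\bigr),
$$
which is convex on $\{z^1<1\}$, and is affine if $\varphi$ is.

Let $P_s$ correspond to the image of $\mu$ under $z\mapsto(1-s)z$. It puts mass $(1+s\|x_i\|_\infty)/n$ at $(1-s)x_i/(1+s\|x_i\|_\infty)$. For regular $\varphi$ and $s\le c$, write $\int\varphi\,dP_s=n^{-1}\sum_it_i$ accordingly. Then $t_i\ge c(1+\|x_i\|)$, and every affine minorant $a$ satisfies
$$
t_i\ge(1-s)a(x_i)+s(1+\|x_i\|_\infty)a(0).
$$
Hence $a(x_i)\le(1+Cs|a|)t_i$. By Proposition 2(b),
$$
F_P(\varphi^{[Cs]})\le F_{P_s}(\varphi)+O(s). \tag{8}
$$

Apply Proposition 3 to the image of $\mu$ under $z\mapsto(1-\delta)z$. Each point $(1-\delta)^2z$ then lies in some $\frac12E_j$. Spread its mass over the vertices of $E_j$ with the multilinear weights, which preserve its mean and are at least $4^{-d}$. Transforming back gives $Q$, and the lower bound on $w_i$.

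With $s:=1-(1-\delta)^2$, Jensen's inequality gives $\int\varphi\,dP_s\le\int\varphi\,dQ$ for convex $\varphi$, with equality for affine $\varphi$. Also $\int\|x\|\,dQ\le C$, since $\mu$ has bounded mass and the $E_j$ lie in $[-1,1]^d$. So $Q$ is standardized, and (b) follows from (8).

For (a), fix $\varphi$ with $\mathrm{gap}_P(\varphi)\le\delta$. By (8), $\int\varphi\,dP-\int\varphi\,dP_\delta\le C\delta$. If $a$ is the tangent to $\check\varphi$ at $z':=(1-\delta)z$, then
$$
\check\varphi(z)-\check\varphi(z')\ge\frac\delta{1-\delta}\{\check\varphi(z')-a(0)\}.
$$
Since $\check\varphi\ge0$, it follows that $\int-a(0)\,d\mu\le C$. For a small enough cube $E_0$ we have $\check\varphi\le C$ on $E_0$, and therefore $\Delta(z',E_0)\le C-2a(0)$.

Spreading mass in $E_j$ raises the mean of $\check\varphi$ by at most $2^dJ(\check\varphi,E_j)$. Proposition 3 and convexity now give
$$
\mathbb E\int\varphi\,dQ\le\int\varphi\,dP_s+\tilde O(\delta)\le\int\varphi\,dP+\tilde O(\delta),
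$$
which proves (a). ∎

### A.4 Proof of Proposition 5

After increasing $W$ by a multiple of $L$, an error of $\epsilon^{-C}e^{-W}$ suffices. We may assume $H\ge W$. Regard the $Z_i$ as rows and the $Z'_j$ as columns.

We use barycentric spanners. Among any $N$ vectors in $\mathbb R^p$ one can find, in $Np^{O(1)}$ operations, a basis of their span in which all of them have coordinates in $[-2,2]$ (Awerbuch and Kleinberg, 2008). In particular, for any set of rows we can choose coordinates so that $\|Z_i\|_\infty\le1$, while each column whose entries on these rows lie in $[-W,H]$ has norm at most $CH$.

*Step 1: reducing the number of rows.* Suppose $H>rW$. Without inspecting the columns, we divide the rows into $\tilde O(r^{d/2})$ classes with the following property. A column with entries in $[-W,H]$ that is at most $W$ somewhere on a class is at most $CH/r$ on the whole class.

Rows of norm at most $1/r$ form one class. Group the others by the dyadic size $u$ of $\|Z_i\|_\infty$, and by the facet of the cube that contains $Z_i/\|Z_i\|_\infty$. In this facet, which has dimension $d+1$, round the normalized rows to a grid of spacing $1/r$. Let $K$ be the $1/r$-neighborhood of their convex hull, and cluster them with $\sigma=1/2$. Lemma 1 bounds the number of clusters. For each column, $Z\mapsto Z^\top Z_j'+CH/(ru)$ is non-negative on $K$. By (5) it varies by a factor of at most three on a cluster, which gives the property.

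Repeat inside each class with $CH/r$ in place of $H$, until the bound is at most $rW$. This takes a bounded number of levels and gives $H^{d/2}r^{O(1)}$ classes. On a final class, each column either exceeds $W$ throughout or lies in $[-W,rW]$ throughout.

On $[-W,rW]$, a Taylor polynomial of degree $CrW$ approximates $e^{-t}$ within $e^{-W}$. In each class, take a spanner of the vectors of all monomials in $Z_i$ up to this degree. It has $r^{O(1)}$ members. Every row of the exponential matrix is then a known combination of the spanner rows, with coefficients in $[-2,2]$ and error $r^{O(1)}e^{-W}$. This includes columns that exceed $W$ on the class, for which all the terms are that small.

Doing the same for the columns reduces the problem to a submatrix with $H^{d/2}r^{O(1)}$ rows and columns, at cost $(N+H^{d/2})r^{O(1)}$.

*Step 2: splitting into blocks.* If $H>rW$, we find $\tilde O(r^{d/2})$ disjoint blocks that contain all entries at most $W$, and whose entries are all at most $CH/r$.

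Normalize so that all vectors have Euclidean norm at most one, and the entries are $CH$ times their inner products. Round the vectors to a grid of spacing $1/r$. All rounded inner products are at least $-C/r$. Call a pair *close* if its rounded inner product is at most $C/r$; this includes every entry at most $W$. Zero vectors are handled by two blocks.

Fix dyadic norms $u,u'$ for the rows and columns, rescale them to unit vectors, and put $\kappa^2:=C/(ruu')$. Inner products are now at least $-\kappa^2$, and close pairs have inner product at most $\kappa^2$. If $\kappa\ge c$, one block suffices. Otherwise divide $\mathbb R^{d+2}$ into cubes of side $\kappa$, and consider a pair of cubes containing a close pair $(Z_0,Z_0')$. On this pair of cubes,
$$
Z^\top Z'=Z^\top Z_0'+Z_0^\top Z'+O(\kappa^2).
$$
Keep the rows with $Z^\top Z_0'\le C\kappa^2$ and the columns with $Z_0^\top Z'\le C\kappa^2$. This block contains all close pairs in the two cubes, and all its inner products are $O(\kappa^2)$.

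To count these pairs of cubes we use the parametrization of Minty (1962). For close pairs $(Z_1,Z_1')$ and $(Z_2,Z_2')$, and $s_l,t_l\in[1,2]$, we have $(s_1Z_1-s_2Z_2)^\top(t_1Z_1'-t_2Z_2')\le16\kappa^2$. Hence
$$
\begin{aligned}
\|(s_1Z_1-t_1Z_1')-(s_2Z_2-t_2Z_2')\|^2
&\ge\|Z_1-Z_2\|^2+\|Z_1'-Z_2'\|^2\\
&\quad+(s_1-s_2)^2+(t_1-t_2)^2-32\kappa^2 .
\end{aligned}
$$
Take a $6\kappa$-separated family of close pairs, and let $(s,t)$ range over a grid of spacing $6\kappa$. The points $sZ-tZ'$ are $2\kappa$-separated in a bounded subset of $\mathbb R^{d+2}$. The family therefore has $O(\kappa^{-d})=O(r^{d/2})$ members, as required.

*Step 3: recursion.* Alternate Steps 1 and 2, and multiply directly after Step 1 once $H\le rW$. The depth is bounded. At depth $l\ge1$ there are $\tilde O(r^{ld/2})$ subproblems, each costing $(H/r^{l-1})^{d/2}r^{O(1)}$. This gives the running time. All coefficient sums are at most $\epsilon^{-C}$, which gives the error bound. ∎

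### A.5 Proof of Proposition 6

We first analyze the exact iteration.

*Step 1: the weights stay bounded.* Initially, and after each execution of Step 3 of the algorithm, $\sum_j\pi_{ij}\le\omega_i$. Suppose that $|z_i-1|\le R_i$ at the start of an iteration. By (4), Steps 1 and 2 of the algorithm increase $A_j[i]-Y_i$ by at most $R_i+\rho_j\le2\tau_{ij}$, using the updated $\rho_j$.

The $\tau_{ij}$ never decrease. So each weight $\pi'_{ij}$ after Step 2 is at most $e^2(\pi_{ij}+\eta)$, where $\pi_{ij}$ is its value after the previous Step 3. Since $(m'+1)\eta\le\omega_i$,
$$
\gamma_i:=\sum_j\pi_{ij}'\le2e^2\omega_i,\qquad |h_i|\le2e^2 .
$$
Thus Step 4 moves $z_i$ by at most $R_i$, and restores $|z_i-1|\le R_i$.

Bounded weights imply $A_j[i]-Y_i\le L\tau_{ij}$ at termination. For $j=0$ this gives $y_i\ge1-\lambda$. For $j\ge1$ it gives $\bar a_j[i]\le y_i+L\theta\rho_j\le(1+s_j)y_i$.

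*Step 2: one iteration.* First-order optimality of $b_j$ gives
$$
I_j(b_j)+\sum_i\pi_{ij}'b_j[i]\le I_j(a_j^\dagger)+\sum_i\pi'_{ij}y_i^\dagger+\nu_j\{\varrho(a_j^\dagger)-\rho_j\}, \tag{9}
$$
again with the updated $\rho_j$. For $j=0$, put $b_0[i]:=1-\lambda\le y_i^\dagger$.

The function $\tau\mapsto\tau(e^{v/\tau}-1)$ is non-increasing, so raising a smoothing parameter cannot increase $\Phi$. By convexity, Steps 1 and 2 therefore increase $\Phi$ by at most
$$
\sum_i\omega_iz_i+\sum_{i,j}\pi'_{ij}(b_j[i]-z_i).
$$
In Step 3, $\Phi$ has derivative $\omega_ih_i$ in $Y_i$, and second derivative at most $2e^3\omega_i/R_i$ on the permitted interval. So this step lowers $\Phi$ by at least $\sum_i\omega_iR_ih_i^2/(4e^3)$.

Write $F^\dagger:=\sum_i\omega_iy_i^\dagger+\sum_jI_j(a_j^\dagger)$. Combining these bounds,
$$
\begin{aligned}
\sum_jI_j(b_j)+\Phi_{\rm new}-\Phi_{\rm old}
&\le F^\dagger+\sum_i\omega_i\Bigl\{h_i(z_i-y_i^\dagger)-\frac{R_ih_i^2}{4e^3}\Bigr\}\\
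&\quad+\sum_j\nu_j\{\varrho(a_j^\dagger)-\rho_j\}.
\end{aligned} \tag{10}
$$

*Step 3: summing over iterations.* By (4), $\rho_j\lesssim1/\epsilon$, so the $\nu_j$ sum to at most $\Lambda v_jL$. Also $\rho\log(\rho/\rho')\ge\rho-\rho'$. Cell $j$ thus contributes to the last sum in (10), in total, at most
$$
\Lambda v_j\{L\varrho(a_j^\dagger)-(\rho_j-\theta)\}, \tag{11}
$$
where $\rho_j$ is now its final value.

Fix $i$. Divide the iterations into phases, with $R_i=2^l\theta$ in phase $l$. There are at most $L$ phases, the last possibly empty. Let $u_l$ and $u_{l+1}$ be the values of $z_i-1$ at the start and end of phase $l$, and let $u^\dagger:=y_i^\dagger-1$. The usual projected gradient inequality gives, for sums over this phase,
$$
\begin{aligned}
\sum\Bigl\{h_i(z_i-y_i^\dagger)-\frac{R_ih_i^2}{2\Lambda}\Bigr\}
&\le\frac{\Lambda\{(u_l-u^\dagger)^2-(u_{l+1}-u^\dagger)^2\}}{2^{l+1}\theta}\\
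&\le\frac{\Lambda(u_l^2-u_{l+1}^2)}{2^{l+1}\theta}+3\Lambda|u^\dagger| .
\end{aligned}
$$
We have $u_0=0$, and $|u_l|>2^{l-1}\theta$ at the start of each later phase. Summing by parts, and using $\Lambda\ge2e^3$, atom $i$ contributes in total at most
$$
\omega_i\bigl\{3L\Lambda|y_i^\dagger-1|-\Lambda(R_i-\theta)/4\bigr\}. \tag{12}
$$

Initially $\Phi=0$, and finally $\Phi\ge\sum_i\omega_iY_i$ up to a negligible term. Sum (10), multiply by $\theta$, and apply Jensen's inequality to each $I_j$. The negative terms in (11) and (12) pay for $Ls_jv_j=\Lambda\theta\rho_jv_j$ and for $L\theta\omega_iR_i$. This proves the error bound.

*Step 4: implementation.* All subproblems have bounded dimension. We solve them simultaneously for all $j$, or all $i$, so that their function evaluations come in $\tilde O(1)$ batches.

To evaluate $\varrho(b)$, start at $\rho=C|b|$, halve $\rho$ until one of its defining constraints fails, and then bisect. The exponents stay in $[-CL/\theta,2L]$, so Proposition 5 applies. The integrals $I_j$ have closed forms on each simplex.

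For a trial value of $\rho$ in Step 2, minimize over the set of $b\in\mathcal D$ with $\varrho(b)\le2\rho$ and $I_j(b)\le\epsilon^{-C}$. Comparison with $b=0$ shows that the last constraint is inactive. The set contains a ball of radius $\epsilon^C$ about zero, and the objective is $\epsilon^{-C}$-Lipschitz on it. The ellipsoid method therefore reaches any fixed power of $\epsilon$ as accuracy with $\tilde O(1)$ evaluations (Grötschel et al., 1988, Chapter 4).

Stop if $\varrho(b)\le\rho$ at $\rho=\rho_j$. Otherwise bisect on $\rho$ until two nearly equal trial values have solutions on opposite sides of $\varrho(b)=\rho$. Then bisect on the segment between these solutions, all of whose points are near-minimizers. The constraint $\varrho\le2\rho$ is slack at the resulting point, so by convexity it is a near-minimizer on all of $\mathcal D$. Step 3 is a one-dimensional bisection.

The second derivatives of $\Phi$ near these points are at most $\epsilon^{-C}$. A sufficiently high power of $\epsilon$ as accuracy therefore changes (9) and (10) by negligible amounts, and preserves the bounds of Step 1 up to constants.

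It remains to evaluate row and column sums of $(\pi_{ij})$. Split the pairs into $O(L^2)$ blocks by the value of $R_i$ and the dyadic range of $\rho_j/\theta$. On a block, $\tau_{ij}$ depends only on $j$ and varies by a factor of at most two. The exponent is then the inner product of $(1/\phi_i,\xi_i/\phi_i,Y_i)\in\mathbb R^{d+2}$ with a vector depending on $j$.

At every trial point the exponent is at most $L$, by the argument of Step 1. By (4), each of the at most $1/\theta$ summands $b$ of $A_j$ has $|b|\le2\rho_j/\theta$, so $|A_j[i]|/\tau_{ij}\le C/\delta$. Rows for which $Y_i/\tau_{ij}$ exceeds a larger multiple of $1/\delta$ contribute exponentially little and can be dropped. Proposition 5 now applies with $H=C/\delta$. Each of the $1/\theta$ iterations costs $\delta^{-d/2}r^{O(1)}$. ∎

### A.6 Proof of Proposition 7

Write $p^0:=e^{-\varphi^0}$ and $M(a):=\sup_za(z)/\varphi^0(z)$. Let $\mathfrak m$ be the measure $e^{-\tau}dx\,d\tau$ on the epigraph of $\varphi^0$. The next lemma says that a union of caps loses little mass when each cap is made slightly thinner.

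**Lemma 2.** *Let $\mathcal A$ be a family of affine functions, with associated numbers $h_a>0$, and put*
$$
S(t):=\{(x,\tau):\tau\ge\varphi^0(x),\ a(x)/\tau>M(a)-th_a\text{ for some }a\in\mathcal A\}.
$$
*For $0<s\le c/L$, we have $\mathfrak m\{S(1-s)\}\ge(1-CLs)\,\mathfrak m\{S(1)\}$, up to a negligible term.*

**Proof.** The sets are unions of relatively open sets, so it suffices to treat a finite ordered family. The map $(x,\tau)\mapsto\zeta:=(1,x)/\tau$ sends the epigraph to a bounded convex set, with closure $K$. In these coordinates
$$
f_a:=\{M(a)-a(x)/\tau\}/h_a
$$
is affine and non-negative on $K$, and vanishes at some $\zeta_a\in K$.

Send $\zeta$ to $(1-s)\zeta+s\zeta_a$, where $a$ is the first minimizer of $f_a(\zeta)$. This multiplies $f_a$ by $1-s$, and every other $f_{a'}$ by at least $1-s$. The first minimizer is therefore unchanged. So the map is injective, and it sends $S(1)$ into $S(1-s)$.

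Its Jacobian is $(1-s)^{d+1}$, and it increases $\tau$ by a factor of at most $1/(1-s)$. The density of $\mathfrak m$ in the new coordinates is proportional to $\tau^{d+2}e^{-\tau}$, which decreases on $[d+2,\infty)$. For $\tau\le L$, the density is thus multiplied by at least $e^{-2Ls}$. The set $\{\tau>L\}$ has negligible mass. ∎

We use two further facts. First, $q\le e\,p^0$ outside a set of negligible $q$-mass. Second, if $f(x)\ge(1-\lambda)\varphi^0(x)$ and $u\le(1+s)f(x)$ with $s\ge0$, then
$$
e^{-f(x)}\le e^{-u}+Ls\,q(x)+\min\{q(x),e^{-L}\}. \tag{13}
$$
This follows by considering $f(x)\le L$ and $f(x)>L$ separately. The last term has negligible integral.

**Proof of Proposition 7.** By Proposition 2(b), there is an $\epsilon^{-1}$-Lipschitz regular function $\varphi^\star$ with gap at most $C\epsilon\le g/8$. Put $\bar\psi:=(1-\lambda)\varphi^0+\lambda\varphi^\star$. Let $\psi$ be the largest convex minorant of $\min(\bar\psi,L^4\varphi^0)$. Then $(1-\lambda)\varphi^0\le\psi\le\bar\psi$, so $\psi$ is regular and $\epsilon^{-1}$-Lipschitz.

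(a) By convexity,
$$
\sum_i\omega_iy_i^\dagger+\int e^{-\bar\psi}\le(1-\lambda)U+\lambda(F_Q^*+g/8).
$$
It remains to show that $\int(e^{-\psi}-e^{-\bar\psi})\le\lambda g/8$.

Let $\mathcal A$ consist of the affine $a\le\bar\psi$ with $M(a)>L^4$, and put $\chi:=\sup_{\mathcal A}a/M(a)$. Then $L^4\chi\le\psi$. If $\psi(x)<\bar\psi(x)$, the tangent to $\bar\psi$ at $x$ belongs to $\mathcal A$, so $\chi(x)>0$.

Take $s=L^{-3}$. On $\{\chi>s\}$ we have $\bar\psi\ge\psi>L$. This set therefore contributes negligibly to $\int e^{-\psi}$. By (2), applied to $\varphi^0$ and $\bar\psi$, it has $p^0$-mass at most $Cg$.

Apply Lemma 2 with $h_a=M(a)$. The set $S(1)$ is the whole epigraph above $\{\chi>0\}$, while $S(1-s)$ lies above $\{\chi>s\}$. Hence, up to a negligible term,
$$
\int_{\{0<\chi\le s\}}p^0\le CLs\int_{\{\chi>s\}}p^0\le Cg/L^2 .
$$
Since $e^{-\psi}\le q$, this proves (a).

(b) By (a), $\mathrm{gap}_Q(\psi)\le2g$. With $p:=e^{-\psi}$, inequality (2) and the Cauchy–Schwarz inequality give
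$$
\int(\sqrt{p^0}-\sqrt p)^2\le3g,\qquad \int|p^0-p|\le Cg^{1/2}. \tag{14}
$$
On $2\Omega$ we have $|a_x|\lesssim1/\epsilon$. Now use $p^0\le2p+2(\sqrt{p^0}-\sqrt p)^2$ and Proposition 2(a).

(c) Fix $t\in(0,1]$ and $s=c/L$. Apply Lemma 2 to the affine $a\le\psi$ with $M(a)>1+t$, taking $h_a=\{M(a)-1\}/(1-s)$. Then $S(1-s)\subseteq\{\varphi^0\le\tau<\psi\}$. By (14), $\mathfrak m\{S(1)\}\le Cg^{1/2}$.

If $\beta(x)>t$ and $\varphi^0(x)\le\tau<\psi(x)+st$, then $a_x(x)/\tau>1-st$, so $(x,\tau)\in S(1)$. Therefore
$$
\int_{\{\beta>t\}}(p^0-e^{-st}p)\le Cg^{1/2}.
$$
Using (14) again, $\int_{\{\beta>t\}}p^0\le CLg^{1/2}/t$. Integrate this over $t\in[\epsilon,1]$, and use $\beta\le L^4$, to obtain (c).

(d) The convex function
$$
\underline\psi:=\max\Bigl\{(1-\lambda)\varphi^0,\ \sup_x\frac{a_x}{1+\beta(x)}\Bigr\}
$$
is at most $\min(\varphi^0,\psi)$, and $\psi\le(1+\beta)\underline\psi$. By (13) and (c), $\int e^{-\underline\psi}\le\int p+\tilde O(g^{1/2})$. Since $F_Q(\underline\psi)\ge F_Q^*$,
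$$
\sum_i\omega_i\min(1,y_i^\dagger)\ge F_Q^*-\int p-\tilde O(g^{1/2}).
$$
By the definition of a state, (a) and (14), both $\sum_i\omega_i$ and $\sum_i\omega_iy_i^\dagger$ are at most $F_Q^*-\int p+Cg^{1/2}$. The identity $|y-1|=y+1-2\min(1,y)$ gives (d). ∎

### A.7 Proof of Theorem 1

*Step 1: the update gives a state.* Proposition 6 gives $\varphi'(\xi_i)\le\phi'_i$, and the pieces of $\varphi'$ lie in $\mathcal D$. On each retained cell, apply (13) with $f=\varphi'$ and $u=\bar a_j(x)$. Elsewhere use $e^{-\varphi'}\le q$. This gives
$$
\sum_iw_i\phi_i'+\int e^{-\varphi'}\le U'.
$$

*Step 2: the expected gap contracts.* Condition on $Q$ and the current state. Take $\psi$ and $y^\dagger$ from Proposition 7; they do not depend on the new cells.

The function $\varphi^0$ is $\epsilon^{-1}$-Lipschitz, and $\delta L/\epsilon\le1$. The measure in Step 1 of Algorithm 2 therefore has density at most $Cq\mathbf 1_{2\Omega}$. For a regular function, $\Delta(x,E_0)\le C|a_x|$. Propositions 3, 7(b) and 2(a) thus give
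$$
\mathbb E\sum_jv_jJ(\psi,E_j)\lesssim\delta g/\epsilon,\qquad
\mathbb E\sum_jv_jJ(\varphi^0,E_j)\lesssim\delta . \tag{15}
$$
Discarded cells have $J(\varphi^0,E_j)>1$, so $\mathbb Ev_0\lesssim\delta$. Retained cells have $J(\varphi^0,E_j)\le3$.

Define $a_j^\dagger$ on a retained cell as follows.

- If $J(\psi,E_j)\le1$, take the $q$-weighted average over $B_j$ of the tangents to $\psi$.
- Otherwise, take the same average of the tangents to $(1-\lambda)\varphi^0$.

In both cases $a_j^\dagger\in\mathcal D$ and $a_j^\dagger\le\psi$, so $(y^\dagger,a^\dagger)$ is feasible in (3). By (6), in both cases
$$
I_j(a_j^\dagger)\le\int_{B_j}e^{-\psi}+Cv_jJ(\psi,E_j).
$$
By (4), the convexity of $\varrho$, and Propositions 2(a) and 7(b, c),
$$
\sum_jv_j\varrho(a_j^\dagger)\lesssim\theta g/\epsilon+g^{1/2}.
$$
Combining these bounds with (15), Proposition 6 and Proposition 7(a, d),
$$
\mathbb EU'\le U-\lambda(U-F_Q^*)+\lambda g/4+\tilde O\bigl(\delta g/\epsilon+\theta g^{1/2}\bigr).
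$$
Since $g\ge\epsilon$ and $\delta\le\epsilon/r$, the last term is $\tilde O(g/r^{1/2})\le\lambda g/4$. Hence
$$
\mathbb E\{\min(U,U')-F_Q^*\}\le(1-\lambda/2)(U-F_Q^*)+C\lambda\epsilon .
$$
After $\lceil L^2\rceil$ rounds, $\mathbb E(U-F_Q^*)\le C\epsilon$.

*Step 3: the error bounds.* By Proposition 4, the returned function $\varphi$ has $\mathbb E\,\mathrm{gap}_P(\varphi)\le C\epsilon$. The likelihood bound follows from (1). The Hellinger bound follows from (2), applied to $-\log\tilde p_n$ and to Lipschitz approximations of $-\log\hat p_n$.

The number $U-\sum_iw_i\phi_i$ exceeds $\int e^{-\varphi^0}$ by an amount between $0$ and $U-F_Q^*$. By Proposition 2(b), it estimates $\int e^{-\varphi}$ with expected error at most $C\epsilon$. Running the algorithm with $\epsilon/C$ removes the constants.

*Step 4: the running time.* It remains to account for the evaluations of $\tilde\varphi$ and the mass estimates.

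For a batch of points in $\Omega$, or of vertices and centers of the $E_j$, compute $(\sigma/L)\log\sum_ae^{La(x)/\sigma}$ for dyadic $\sigma$ decreasing from $\tilde O(1/\epsilon)$ to $1$. Each value is within $\sigma$ of $\varphi^0(x)$. Subtract it from every $a(x)$ at the next scale. The exponents are then inner products in $\mathbb R^{d+2}$, of size $\tilde O(1/\epsilon)$, and the largest at each point is $O(L)$ in absolute value. Proposition 5 therefore evaluates $\tilde\varphi$ to any fixed power of $\epsilon$, at $\delta^{-d/2}r^{O(1)}$ points, in $\delta^{-d/2}r^{O(1)}$ operations.

For a convex function $f$ on a simplex, $\int e^{-f}$ is within a constant factor of $e^{-\min f}\,\mathrm{vol}\{f\le\min f+1\}$. Take $f=(1-\lambda)\tilde\varphi$. By the Lipschitz bound, this level set contains a ball of radius $\epsilon^C$ in barycentric coordinates. The ellipsoid method finds the minimum, and an ellipsoid approximating the level set within a constant factor, with $\tilde O(1)$ evaluations. Running these computations simultaneously supplies the estimates for Proposition 3 and the $v_j$.

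By Propositions 3, 4 and 6, the total cost is
$$
(n+\delta^{-(d+1)/2})\,r^{O(1)}=(n+\epsilon^{-(d+1)/2})\,r^{O(1)} .
$$
Each round adds $\tilde O(\delta^{-d/2})$ affine pieces. Since $r=O(\epsilon^{-1/(k-1)})$ and the exponent of $r$ does not depend on $k$, taking $k$ large completes the proof. ∎
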